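# On the cost of minimizing the misranking error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a ranking function can approach the smallest possible pairwise misranking error when the ratings are real numbers and the preferences between inputs need not be transitive. We turn regularized estimates of the conditional distribution function into a ranking function. Given enough computing time, its excess misranking error on $m$ examples is at most the estimation error plus $m^{-1/2}$, up to logarithmic factors. For the linear kernel on the Hilbert cube, with any source condition on the conditional distribution function, accuracy $\varepsilon$ is reached with $\varepsilon^{-2+o(1)}$ examples in time $\exp(\varepsilon^{-1+o(1)})$. The first exponent is optimal, and so is the second under the randomized exponential time hypothesis. In this setting polynomial-time algorithms attain the rate $(\log m)^{-1+o(1)}$ and, under the same hypothesis, no higher power of $1/\log m$.

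*Keywords:* Ranking, misranking error, convergence rate, source condition, exponential time hypothesis

## 1. Introduction

Regularized ranking algorithms are often analyzed by one criterion and tested by another. Kriukova, Pereverzyev and Tkachenko [1], continuing [2, 3], proved convergence rates for a general family of least squares ranking algorithms under source conditions. These rates concern the distance to the regression function. Their experiments on movie ratings, joke ratings and clinical risk scores report the fraction of misranked pairs. The least squares loss enters as a substitute, because misranking is difficult to minimize directly.

The substitution changes the target. Suppose that one input always receives the rating 1, while another receives 0 with probability $2/3$ and 4 otherwise. The second has the larger mean, but the first wins most comparisons. Such comparisons can even form cycles, as with nontransitive dice. This leaves open the question behind the experiments of [1]: under a source condition, how fast can the misranking error itself be brought to its minimum?

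We show that the answer depends on the computing time. Our general result, Theorem 6, applies to any input space and to real-valued ratings. Suppose that the conditional distribution function can be estimated at each threshold with $L_1$-error $e_m$, with high probability. Then, for $N\le m$, an excess misranking error of order

$$e_m+\frac1{\sqrt m}+\frac1N,$$

up to logarithmic factors, is attained with $N^{2N}m^{O(1)}$ additional operations. No assumption is made about the optimal ranking function.

Theorem 10 shows that this exchange of time for accuracy is essentially the best possible, assuming the randomized exponential time hypothesis (rETH). The two theorems meet for the linear kernel on the Hilbert cube, whatever source condition is imposed on the conditional distribution function. The optimal rate there is $m^{-1/2}$ up to logarithms. For polynomial-time algorithms, under rETH, the supremum of the exponents $a$ for which the rate $(\log m)^{-a}$ is attainable equals 1.

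Section 2 gives the setting and reviews earlier work. Section 3 constructs the algorithm, and Section 4 proves the lower bound. Section 5 combines the two under source conditions.

## 2. Problem Setting and Previous Work

Let $X$ be a compact metric space, $Y=[0,M]$, and let $\rho$ be a distribution on $X\times Y$ with marginal $\rho_X$. For independent $(x,y),(x',y')\sim\rho$, the misranking risk of $f:X\to\mathbb R$ is

$$\mathcal E(f)=\mathbb P\{(y-y')(f(x)-f(x'))<0\}+\tfrac12\,\mathbb P\{y\ne y',\ f(x)=f(x')\}.$$

This is the risk of the loss $l_m$ of [1], with pairs of equal ratings left out. We study

$$\operatorname{exc}(f)=\mathcal E(f)-\inf_g\mathcal E(g),$$

where the infimum is over all measurable $g:X\to\mathbb R$.

For finite signed measures $p,p'$ on $Y$, define the skew-symmetric bilinear form

$$\omega(p,p')=\iint\operatorname{sign}(y'-y)\,dp(y)\,dp'(y').$$

Then $\mathcal E(f)=\frac12\mathbb P\{y\neq y'\}-V(f)$, where

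$$V(f)=\tfrac12\,\mathbb E\big[\omega\big(\rho(\cdot|x),\rho(\cdot|x')\big)\operatorname{sign}(f(x')-f(x))\big].\tag{1}$$

So our task is to maximize $V$.

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$. As in [1], put

$$Lf=\int_X\int_X f(x)(K_x-K_{x'})\,d\rho_X(x)\,d\rho_X(x'),\qquad W_{\phi,R}=\{\phi(L)u:\|u\|_{\mathcal H_K}\le R\}.$$

Here $R>0$, and the index function $\phi$ is non-decreasing, with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$.

The risk depends on the whole conditional law, so we impose the source condition on each threshold probability. For $H=[0,t]$ or $H=[0,t)$, let $\eta_H(x)=\rho(H|x)$. The condition is

$$\eta_H=c_H+f_H\quad\rho_X\text{-a.e.},\qquad c_H\in\mathbb R,\ \ f_H\in W_{\phi,R},\qquad\text{for all such }H.\tag{2}$$

Integrating in $t$ shows that the regression function then lies in $W_{\phi,MR}$ up to a constant. We write $\mathcal P_{\phi,R}$ for the class of distributions satisfying (2) in the particular case

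$$X=\{x\in\ell_2:|x_i|\le2^{-i},\ i\ge1\},\qquad K(x,x')=\langle x,x'\rangle .$$

In this case $\mathcal H_K=\ell_2$, and $L$ is the covariance operator of $\rho_X$.

Algorithms may be randomized. They read binary digits of the data and may compare two ratings in one step. Their output is a deterministic program for a rational-valued function $f$, which need not lie in $\mathcal H_K$. A time bound covers both training and each evaluation of $f$. An algorithm *reaches accuracy* $\varepsilon$ on a class if $\mathbb E\operatorname{exc}(f)\le\varepsilon$ for every $\rho$ in the class.

We use rETH in the following form: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $q$ clauses in time $2^{o(q)}$. This follows from the usual formulation by the sparsification lemma [4].

Much of the statistical theory of misranking avoids cycles. It either allows comparison rules that need not come from a ranking function [5], or imposes conditions such as monotone likelihood ratios [6]. Uematsu and Lee [7] give the optimal ranking function for three grades and for special costs. A tractable description is not available in general; see the discussion in [8].

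NP-hardness of ordering from general pairwise preferences is used in [9, 10]. For finitely many inputs and ratings, maximizing (1) is a weighted form of one-sided crossing minimization, which is NP-hard when the number of ratings grows with the instance [11, 12]. The general additive approximation schemes for ordering problems [13, 14] have running times exponential in about $\varepsilon^{-2}$. These results do not determine the cost of accuracy $\varepsilon$, and we know of no earlier matching bounds for it.

Below, $C$ denotes constants that may change from line to line. In Section 3 they are absolute.

## 3. Ranking algorithms based on estimated distribution functions

Let $m$ and $N=2^\ell$ be powers of two with $4\le N\le m$. We assume that a regression method is available with the following property. For each fixed $H$ as above, from $m$ examples $(x_i,1_{\{y_i\in H\}})$ it returns $\tilde\eta_H$ such that

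$$\mathbb P\big\{\|\tilde\eta_H-\eta_H\|_{L_1(\rho_X)}>e_m\big\}\le m^{-2}.\tag{3}$$

The algorithm has four steps, each using its own sample of at most $m$ examples. It draws on Maurey's sampling argument, whose use for enumeration in bilinear programs appears in Barman [15], and on a stochastic Frank–Wolfe iteration of the kind used by Agrawal and Devanur [16]. We also need the dual Sudakov inequality.

**Proposition 1** ([17], Section 3.3). *Let $\|\cdot\|_*$ be a seminorm on a Euclidean space, and let $\mathbf g$ be a standard Gaussian vector. The Euclidean unit ball has a $t$-net in $\|\cdot\|_*$ of cardinality at most $\exp\big(C(\mathbb E\|\mathbf g\|_*/t)^2\big)$.*

**Step 1.** Draw $N/2-1$ ratings. Split $Y$ into the singletons formed by these ratings and the remaining intervals. Number the bins in increasing order, and append empty bins to obtain $N$ in total. Let $F_k(x)$ be the conditional probability of the first $k$ bins.

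**Step 2.** Estimate $F_1,\dots,F_{N-1}$ by the method (3), and round the values to multiples of $1/m$. Call the results $\tilde F_k$. Put $\hat F_0=0$ and $\hat F_N=1$. For $i=\ell-1,\dots,0$ and each odd multiple $k<N$ of $2^i$, define

$$\hat F_k=\operatorname{median}\big(\hat F_{k-2^i},\ \tilde F_k,\ \hat F_{k+2^i}\big).$$

Then $\hat p_k(x)=\hat F_k(x)-\hat F_{k-1}(x)$ is a probability vector on $\{1,\dots,N\}$. Let $\hat V$ be the functional (1) with $\hat p(x)$ in place of $\rho(\cdot|x)$.

**Lemma 2.** *It holds that $\mathbb E\sup_f|V(f)-\hat V(f)|\le 2/N+2\ell(e_m+1/m)+1/m$.*

*Proof.* Sort two fresh ratings together with those of Step 1, breaking ties at random. If the fresh ratings differ and share a bin, they are adjacent in this list. By exchangeability, adjacency has probability $2/(N/2+1)$. Hence binning changes $V$, uniformly in $f$, by at most $2/N$ in expectation.

The true $F_k$ is the median of $F_{k-2^i},F_k,F_{k+2^i}$, and the median is 1-Lipschitz in the maximum norm. By induction, $|\hat F_k-F_k|$ is pointwise at most the largest $|\tilde F_{k'}-F_{k'}|$ among the at most $\ell$ midpoints $k'$ visited in a bisection search for $k$. By (3), with probability at least $1-1/m$,

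$$\max_k\|\hat F_k-F_k\|_{L_1}\le\ell(e_m+1/m).$$

For probability vectors, $\omega(p,p')=\sum_kp'_k(F_{k-1}+F_k-1)$, where $F$ is the distribution function of $p$. Replace the two arguments of $\omega$ by their estimates one at a time. Since $x$ and $x'$ are independent, each replacement changes $\omega$ by at most $2\max_k\|\hat F_k-F_k\|_{L_1}$ in mean absolute value. Together with the factor $1/2$ in (1), this gives the second term. The exceptional event contributes at most $1/m$. □

We now condition on Steps 1 and 2 and express $\hat V$ as a quadratic form. Let $I,J$ range over the proper dyadic subintervals of $\{1,\dots,N\}$. Write $I^*$ for the sibling of $I$. Put $\epsilon_I=-1$ for a left child and $\epsilon_I=1$ for a right child. Define

$$\Phi(j,k)=\big(1_I(j)1_J(k)\big)_{I,J},\qquad (Av)_{I,J}=\epsilon_I\epsilon_J\,v_{I^*,J^*}.$$

The Euclidean norm of $\Phi(j,k)$ is $\ell$, and $A$ is symmetric and orthogonal. Two distinct indices are separated by exactly one pair of siblings, so

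$$\operatorname{sign}(j'-j)\operatorname{sign}(k'-k)=\langle\Phi(j,k),A\Phi(j',k')\rangle.\tag{4}$$

Put $\psi_j(x)=\sum_k\hat p_k(x)\Phi(j,k)$. A *randomized rule* assigns to $x$ a random score $j\in\{1,\dots,N\}$. Its vector is $v=\mathbb E\psi_j(x)$. These vectors form a convex subset $\mathcal C$ of the ball of radius $\ell$. For independent copies $(x,j),(x',j')$, identity (4) gives

$$Q(v):=\tfrac12\langle v,Av\rangle=\tfrac12\,\mathbb E\big[\omega(\hat p(x),\hat p(x'))\operatorname{sign}(j'-j)\big].\tag{5}$$

The form $Q$ is indefinite. However, for each vector $a$ the function

$$G_a(v)=Q(v)-\tfrac12\|v-a\|^2$$

is concave, since its Hessian has spectrum in $[-2,0]$. Put $D(a)=\sup_{v\in\mathcal C}G_a(v)$. Let $\mathcal A$ be the set of all averages of $N$ vectors $\Phi(j,k)$, with repetitions allowed. Then $|\mathcal A|\le N^{2N}$.

**Lemma 3.** *It holds that $\max_{a\in\mathcal A}D(a)\ge\sup_f\hat V(f)-(\ell^2+1)/(2N)$.*

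*Proof.* Given $f$, apply to $f(x)$ its own distribution function, randomizing uniformly across each jump. The result $U$ is uniform on $[0,1]$, and almost surely

$$\mathbb E[\operatorname{sign}(U'-U)\mid x,x']=\operatorname{sign}(f(x')-f(x)).$$

Let $v$ be the vector of the rule $j=\lceil NU\rceil$. Two such scores coincide with probability $1/N$, so $Q(v)\ge\hat V(f)-1/(2N)$.

The vector $v$ is the mean of a random $\Phi(j,k)$. The average of $N$ independent copies has mean squared distance at most $\ell^2/N$ from $v$. Hence $\|v-a\|^2\le\ell^2/N$ for some $a\in\mathcal A$. □

Only the *squared* distance to $\mathcal A$ is lost here. This is why the running time will be exponential in about $1/\varepsilon$ rather than $1/\varepsilon^2$.

**Step 3.** Draw $m$ new inputs $x_i$, and put

$$\mathcal C_m=\frac1m\sum_{i=1}^m\operatorname{conv}\{\psi_1(x_i),\dots,\psi_N(x_i)\}.$$

For every $a\in\mathcal A$, compute $D_m(a)=\max_{v\in\mathcal C_m}G_a(v)$. This is a rational convex quadratic program in $mN$ variables, solvable in polynomial time. Let $\hat a$ maximize $D_m$.

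**Lemma 4.** *It holds that $\mathbb E D(\hat a)\ge\max_{a\in\mathcal A}D(a)-C\ell^2(\log m)^{3/2}/\sqrt m$.*

*Proof.* The Hausdorff distance between $\mathcal C$ and $\mathcal C_m$ equals the distance between their support functions,

$$h=\sup_{\|g\|\le1}\Big|\mathbb E\max_j\langle g,\psi_j(x)\rangle-\frac1m\sum_{i=1}^m\max_j\langle g,\psi_j(x_i)\rangle\Big|.$$

Each $G_a$, $a\in\mathcal A$, is $3\ell$-Lipschitz on the ball of radius $\ell$. Thus $D(\hat a)\ge\max_{\mathcal A}D-6\ell h$.

Fix the sample and let $\|g\|_*=\max_{i,j}|\langle g,\psi_j(x_i)\rangle|$. Then $\mathbb E\|\mathbf g\|_*\le\ell\sqrt{2\log(2mN)}$. By Proposition 1, the functions $x\mapsto\max_j\langle g,\psi_j(x)\rangle$, $\|g\|\le1$, have metric entropy at most $C\ell^2t^{-2}\log m$ at scale $t$, in the maximum norm on the sample. They are bounded by $\ell$. Symmetrization and Dudley's entropy integral, truncated at $\ell/\sqrt m$, give

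$$\mathbb Eh\le\frac{C\ell}{\sqrt m}+\frac C{\sqrt m}\int_{\ell/\sqrt m}^{\ell}\frac{\ell\sqrt{\log m}}t\,dt\le\frac{C\ell(\log m)^{3/2}}{\sqrt m}.\qquad\square$$

**Step 4.** Write $G=G_{\hat a}$ and $v_0=0$. Draw $m$ new inputs $x_t$. For $t=1,\dots,m$, put

$$f_t(x)=\arg\max_j\langle\nabla G(v_{t-1}),\psi_j(x)\rangle,\qquad \xi_t=\psi_{f_t(x_t)}(x_t),\qquad v_t=\frac{\xi_1+\dots+\xi_t}t,$$

taking the smallest maximizer. Encode $\hat p(x)$ by a binary string of fixed length. Choose a uniformly random affine map $\mathsf h$ over $\mathbb F_2$ from these strings to $\mathbb F_2^{\log_2m}\cong\{1,\dots,m\}$. Return

$$f_{\mathbf z}(x)=f_{\mathsf h(\hat p(x))}(x).$$

**Lemma 5.** *Conditionally on Steps 1–3, $\mathbb E\hat V(f_{\mathbf z})\ge D(\hat a)-C\ell^2/\sqrt m$.*

*Proof.* The conditional mean $u_t$ of $\xi_t$ given the past is the vector of the rule $f_t$. It maximizes $\langle\nabla G(v_{t-1}),\cdot\rangle$ over $\mathcal C$. Concavity therefore gives

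$$\langle\nabla G(v_{t-1}),u_t-v_{t-1}\rangle\ge D(\hat a)-G(v_{t-1}).$$

The vectors $\xi_t$ and $v_{t-1}$ are non-negative and have norm at most $\ell$, so $\|\xi_t-v_{t-1}\|^2\le2\ell^2$. By the bound on the Hessian,

$$G(v_t)\ge G(v_{t-1})+\frac1t\langle\nabla G(v_{t-1}),\xi_t-v_{t-1}\rangle-\frac{2\ell^2}{t^2}.$$

Thus $r_t=D(\hat a)-\mathbb EG(v_t)$ satisfies $tr_t\le(t-1)r_{t-1}+2\ell^2/t$. Summing gives $r_m\le2\ell^2(1+\log m)/m$.

Let $\bar u=m^{-1}\sum_tu_t$. Orthogonality of martingale differences gives $\mathbb E\|\bar u-v_m\|^2\le\ell^2/m$. Hence

$$\mathbb EQ(\bar u)\ge\mathbb EG(\bar u)\ge D(\hat a)-\frac{2\ell^2(1+\log m)}m-\frac{3\ell^2}{\sqrt m}.$$

The vector $\bar u$ belongs to the rule that applies a uniformly chosen $f_t$ to each input. If $\hat p(x)\ne\hat p(x')$, their images under $\mathsf h$ are independent and uniform. If $\hat p(x)=\hat p(x')$, then $\omega(\hat p(x),\hat p(x'))=0$. So (5) yields $\mathbb E_{\mathsf h}\hat V(f_{\mathbf z})=Q(\bar u)$. □

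These lemmas give the main result of the section.

**Theorem 6.** *Let $\rho$ be any distribution on $X\times[0,M]$ for which (3) holds, and let $4\le N\le m$ be powers of two. From at most $4m$ examples, Steps 1–4 produce a ranking function with*

$$\mathbb E\operatorname{exc}(f_{\mathbf z})\le C\Big(e_m\log N+\frac{\log^2N}N+\frac{\log^2N\,(\log m)^{3/2}}{\sqrt m}\Big).\tag{6}$$

*Training uses fewer than $N$ regression fits, at most $2mN$ evaluations of them, and $N^{2N}m^{O(1)}$ further operations. Evaluating $f_{\mathbf z}$ uses one evaluation of each fit and $m^{O(1)}$ further operations.*

*Proof.* By (1),

$$\operatorname{exc}(f_{\mathbf z})\le2\sup_f|V(f)-\hat V(f)|+\sup_f\hat V(f)-\hat V(f_{\mathbf z}).$$

Take expectations and apply Lemmas 2–5. The operation count follows from the description of the steps. □

**Remark 1.** The least squares ranking algorithms of [1] can supply (3), with the additive constant fixed by the mean residual. Under (2) with $\phi(t)=t^r$, and for a scheme of sufficient qualification, Corollary 6 of [1] gives $e_m=O(m^{-r/(2r+2)}\log m)$. With $N\asymp\sqrt m$, Theorem 6 transfers this rate to the misranking error, up to logarithms.

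## 4. A lower bound for the running time

We will encode a graph on $\nu$ vertices in a distribution on a space of fixed dimension, so that accuracy close to $1/\nu$ reveals its approximate vertex cover number. Fixed dimension allows us to meet every source condition. The size of the required accuracy makes the exponent sharp.

Let $\operatorname{vc}(\Gamma)$ be the size of a smallest vertex cover of a graph $\Gamma$. Dinur's PCP theorem with quasi-linear length [18], followed by the linear-size reductions of [19], gives the following.

**Proposition 7** ([18, 19]). *There are an integer $\Delta$, a rational $\gamma>0$ and a polynomial-time map with the following properties. It takes a 3-CNF formula with $q$ clauses to an integer $\tau$ and a graph $\Gamma$ of maximum degree at most $\Delta$ on $\nu\le q(\log q)^{O(1)}$ vertices. If the formula is satisfiable, then $\operatorname{vc}(\Gamma)\le\tau$. Otherwise $\operatorname{vc}(\Gamma)\ge\tau+\gamma\nu$.*

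We first represent a long linear order by a matrix of bounded rank with small entries. The sum over scales is inspired by Assouad's embedding [20].

**Lemma 8.** *Let $b\ge2$ and $n=b^h$, $h\ge1$. There is a skew-symmetric integer $n\times n$ matrix $S$ of rank at most $b+2$, computable in polynomial time, with $1\le S(s,t)\le100^h$ for $s<t$.*

*Proof.* Write $t-1=\sum_{i=0}^{h-1}t_ib^i$ in base $b$. Put

$$S_0(s,t)=\sum_{i,j}10^{i+j}\operatorname{sign}(t_j-s_i),\qquad z(t)=\sum_{i>j}10^{i+j}\operatorname{sign}(t_j-t_i),$$

and $S(s,t)=2\big(S_0(s,t)+z(s)-z(t)\big)$. The matrix $S_0$ is a skew-symmetric bilinear form evaluated at the vectors $\sum_i10^i\mathbf e_{t_i}\in\mathbb R^b$. This gives skew-symmetry and the rank bound.

Let $s<t$, and let $i_0$ be the highest position at which their digits differ. All terms with $\max(i,j)>i_0$ cancel: those of $S_0$ with $i>j$ cancel against $-z(t)$, those with $j>i$ against $z(s)$, and those with $i=j$ vanish.

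The term $i=j=i_0$ equals $100^{i_0}$. The remaining terms of $S_0+z(s)-z(t)$ have total absolute value at most

$$2\big((10/9)^2-1\big)100^{i_0}<\tfrac12\,100^{i_0}.$$

Thus $100^{i_0}\le S(s,t)\le3\cdot100^{i_0}$. □

For a skew-symmetric matrix $B$ and a linear order $\pi$ of its indices, which we call *items*, put

$$\operatorname{val}(\pi)=\sum_{u\text{ before }v}B(u,v).$$

**Lemma 9.** *Fix $\Delta$ and $b\ge2$, and let $\mu=\log100/\log b$. From a graph $\Gamma$ on $\nu\ge2$ vertices of maximum degree at most $\Delta$, one can compute in polynomial time a number $\operatorname{val}_0$ and a rational skew-symmetric matrix $B$ such that*

$$\max_\pi\operatorname{val}(\pi)=\operatorname{val}_0-2\operatorname{vc}(\Gamma).$$

*The matrix has $O(\nu)$ rows, entries of size $O(\nu^{5\mu})$, and rank at most $d=2(b+3)^2+b+6$. The implied constants depend only on $b$ and $\Delta$.*

*Proof.* **Construction.** Let $n=b^h$ be the least power of $b$ with $n\ge2(\Delta+1)\nu$. Put $\Lambda=100^h=n^\mu$, and take $S$ from Lemma 8.

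Colour $\Gamma$ properly with colours $c=0,\dots,\Delta$. Identify the vertices of colour $c$ with distinct integers in $(2c\nu,(2c+1)\nu]$. Adjacent vertices then differ by at least $\nu+1\ge3$. Regard the unused integers in $\{1,\dots,n\}$ as isolated vertices.

For a vertex $a$ and $0\le t\le n$, put

$$g_a(t)=\sum_{s\le t}S(a,s)-\sum_{s\le a}S(a,s),\qquad d_a(t)=\operatorname{dist}(t,\{a-1,a\}).$$

The function $g_a$ vanishes at $a-1$ and $a$, is $\Lambda$-Lipschitz, and satisfies $d_a\le g_a\le n\Lambda$. For an edge $e=\{a,a'\}$, put

$$U_e=-\frac8\nu\,g_ag_{a'},\qquad d_e=\min(d_a,d_{a'}).$$

Since $d_a+d_{a'}\ge\nu$, we have

$$U_e(t)\le-4d_e(t),\qquad U_e(t)=0\ \text{ if }d_e(t)=0.\tag{7}$$

The items are the edges $e$ and the $2n$ *vertex items* $(t,\sigma)$, where $1\le t\le n$ and $\sigma=\pm1$. Let $Z=9\lceil n/\nu\rceil\Lambda^2$ and $W=16\Delta Z^2+1$. Define $B$ by skew-symmetry and

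$$\begin{aligned}
B\big((s,\sigma),(t,\sigma')\big)&=W\,S(s,t)+(\sigma-\sigma')/2,\\
B\big((t,\sigma),e\big)&=\big(U_e(t)-U_e(t-1)\big)/2-\sigma,\\
B(e,e')&=0.
\end{aligned}$$

The entries in the second line are at most $8(n/\nu)\Lambda^2+1\le Z$ in absolute value. All entries are $O(\Lambda^5)$.

The first block has rank at most $b+4$. The functions $g_a$ span a space of dimension at most $b+3$, so each of the two mixed blocks has rank at most $(b+3)^2+1$. This proves the rank bound.

**The value of an order.** Fix $\pi$. Let $T$ be the set of $t$ for which $(t,-1)$ precedes $(t,1)$. Call a pair $(s,\sigma),(t,\sigma')$ with $s<t$ *inverted* if the second item comes first. Let $\iota$ be the number of inverted pairs.

Let $\Pi_j$ consist of the first $j$ vertex items in $\pi$, and let $j(e)$ be the number of vertex items preceding $e$. For a set $\Pi$ of vertex items, put

$$u_e(\Pi)=U_e(0)+\sum_{w\in\Pi}B(w,e).$$

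The pairs containing $e$ contribute $2u_e(\Pi_{j(e)})$ plus a constant to the value. Hence

$$\operatorname{val}(\pi)=\operatorname{val}_0-2\sum_{\text{inverted}}B\big((s,\sigma),(t,\sigma')\big)-2|T|-2\sum_e\big(1-u_e(\Pi_{j(e)})\big).\tag{8}$$

Here $\operatorname{val}_0$ is independent of $\pi$ and can be computed from any one order. Each term of the first sum is at least $W-1$.

**Orders without inversions.** Let $\pi_T$ be the order of the vertex items with the same set $T$ and no inverted pair. Its prefixes $\Pi^T_j$ satisfy

$$u_e(\Pi^T_{2t})=U_e(t),\qquad u_e(\Pi^T_{2t-1})=\frac{U_e(t-1)+U_e(t)}2\pm1,$$

with the plus sign exactly when $t\in T$.

If $T$ is a smallest vertex cover, use $\pi_T$ and insert each edge between the two items of one of its endpoints in $T$. By (7) and (8), the value is $\operatorname{val}_0-2\operatorname{vc}(\Gamma)$.

For general $T$ and $e=\{a,a'\}$, let $\chi_e=1_{\{e\cap T\ne\emptyset\}}$ and $r_e(j)=\operatorname{dist}(j,\{2a-1,2a'-1\})$. We claim that

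$$u_e(\Pi_j^T)\le\chi_e-(r_e(j)-1)_+.\tag{9}$$

For $j=2t$ this follows from (7), because $r_e(j)=2d_e(t)+1$. For $j=2t-1$ with $t\in e$ it is immediate. For $j=2t-1$ with $k=\operatorname{dist}(t,e)\ge1$, both $d_e(t-1)$ and $d_e(t)$ are at least $k-1$. They are not both zero, since $|a-a'|\ge3$. Their sum is therefore at least $k$, and (7) gives $u_e(\Pi_j^T)\le1-2k=1-r_e(j)$.

**Arbitrary orders.** Put $\delta_j=|\Pi_j\setminus\Pi_j^T|$. Then $\delta_0=\delta_{2n}=0$ and $|\delta_j-\delta_{j-1}|\le1$. The vertex items can be brought into the order $\pi_T$ by $\iota$ adjacent transpositions. Each transposition changes one prefix by one exchange, so $\sum_j\delta_j\le\iota$. By (9),

$$u_e(\Pi_j)-\chi_e\le2Z\delta_j-(r_e(j)-1)_+.$$

Suppose that the left side is positive. Then $\delta_j\ge1$ and $r_e(j)\le3Z\delta_j$. There are at least $\delta_j$ integers $i$ with $|i-j|\le\delta_j/2$. They all lie in $[0,2n]$ and satisfy $\delta_i\ge\delta_j/2$. For them $r_e(i)\le(3Z+\frac12)\delta_j\le7Z\delta_i$. So in all cases

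$$u_e(\Pi_{j(e)})-\chi_e\le2Z\,\big|\{i:\delta_i\ge1,\ r_e(i)\le7Z\delta_i\}\big|.$$

For fixed $i$ with $\delta_i\ge1$, at most $8Z\delta_i$ vertices $a$ satisfy $|2a-1-i|\le7Z\delta_i$. Hence $i$ is counted for at most $8\Delta Z\delta_i$ edges, and

$$\sum_e\big(u_e(\Pi_{j(e)})-\chi_e\big)\le16\Delta Z^2\iota=(W-1)\iota.$$

Substitution in (8) gives

$$\operatorname{val}(\pi)\le\operatorname{val}_0-2|T|-2\sum_e(1-\chi_e)\le\operatorname{val}_0-2\operatorname{vc}(\Gamma).$$

The last inequality holds because adding one endpoint of each uncovered edge makes $T$ a vertex cover. □

It remains to realize $B$ by a distribution satisfying the source condition.

**Theorem 10.** *Assume rETH. For every index function $\phi$, every $R>0$ and every $\delta\in(0,1)$, no algorithm, given $\varepsilon$, reaches accuracy $\varepsilon$ on $\mathcal P_{\phi,R}$ in time $\exp(O(\varepsilon^{-1+\delta}))$.*

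*This remains true on a subclass with one known conditional law, affine in $x$, in which the input dimension and the number of possible ratings depend only on $\delta$.*

*Proof.* Choose $b$ so large that $(1+5\mu)(1-\delta)<1$. Let $d$ be as in Lemma 9, and put $d_1=2d+2$.

**The conditional law.** We use inputs

$$x=2^{-d_1}(\alpha,\beta,\zeta,\vartheta,0,0,\dots),\qquad\alpha,\beta\in[-1,1]^d,\quad\zeta,\vartheta\in[-1,1].$$

Take $4d$ equally spaced ratings, arranged in $d$ consecutive blocks of four. The ratings of block $i$ have conditional probabilities

$$\frac1d\big(w_0+\theta(\alpha_iw_1+\beta_iw_2+\zeta w_3)\big),$$

where $\theta\in(0,1/12]$ is a rational constant chosen below, and

$$\begin{aligned}
w_0&=\tfrac14(1,1,1,1),& w_1&=\tfrac12(-1,3,-3,1),\\
w_2&=\tfrac12(-1,1,1,-1),& w_3&=(-1,1,-1,1).
\end{aligned}$$

These probabilities are non-negative, and each block has mass $1/d$. Direct calculation gives $\omega(w_0,w_3)=\omega(w_1,w_2)=1$, and $\omega(w_i,w_j)=0$ for all other $i<j$. The contributions of distinct blocks cancel in pairs, so

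$$\omega\big(\rho(\cdot|x),\rho(\cdot|x')\big)=\frac\theta d(\zeta'-\zeta)+\frac{\theta^2}{d^2}\big(\langle\alpha,\beta'\rangle-\langle\beta,\alpha'\rangle\big).\tag{10}$$

**The marginal.** Given a formula, construct $\Gamma,\tau$ by Proposition 7 and $B$ by Lemma 9. Let $n_1$ be the number of items, and let $B_*$ be the largest absolute entry of $B$.

Among the square submatrices of order $\operatorname{rank}B$, find one with the largest absolute determinant. This takes polynomial time because $d$ is fixed. By Cramer's rule, every column of $B$ is a combination of the selected columns with coefficients in $[-1,1]$. We thus obtain rational vectors $\alpha(u),\beta(u)\in[-1,1]^d$ with $B(u,v)=B_*\langle\alpha(u),\beta(v)\rangle$.

Let $x_u$ be the input with these coordinates, with $\zeta=0$, and with a rational value of $\vartheta$ that is different for each item. By (10) and skew-symmetry,

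$$\omega\big(\rho(\cdot|x_u),\rho(\cdot|x_v)\big)=\frac{2\theta^2}{d^2B_*}B(u,v).\tag{11}$$

Give each $x_u$ mass $1/(2n_1)$. Spread the remaining mass $1/2$ uniformly over the inputs with $(\alpha,\beta,\zeta,\vartheta)\in\{-1,1\}^{d_1}$.

The span $E$ of the first $d_1$ coordinates is invariant under $L$. Because of the second half of the mass, $L\ge\frac124^{-d_1}$ on $E$. Each $\eta_H$ is a constant plus a linear function represented by a vector in $E$ of norm at most $C_d\theta$. Fix $\theta$ so that

$$C_d\theta\le R\,\phi\big(\tfrac124^{-d_1}\big).$$

Then $\rho\in\mathcal P_{\phi,R}$ for every formula.

**The reduction.** The support of $\rho_X$ consists of three groups, with $\zeta=-1,0,1$. By (10), $\omega$ is positive whenever $\zeta<\zeta'$ on this support. Thus $V$ is maximized by ordering the groups according to $\zeta$ and ordering each group optimally.

For a function $f$, put

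$$\operatorname{val}(f)=\sum_{f(x_u)<f(x_v)}B(u,v).$$

Breaking ties at random shows that $\operatorname{val}(f)\le\max_\pi\operatorname{val}(\pi)$. By (1), (11) and Lemma 9,

$$\operatorname{exc}(f)\ge c_0\big(\operatorname{val}_0-2\operatorname{vc}(\Gamma)-\operatorname{val}(f)\big)\ge0,\qquad c_0=\frac{\theta^2}{2d^2n_1^2B_*}.\tag{12}$$

Suppose that an algorithm with the stated running time exists. Run it with

$$\varepsilon=c_0\gamma\nu/2=\Omega(\nu^{-1-5\mu})$$

on examples simulated from $\rho$. All probabilities are rational with polynomially many bits, so the simulation can be made accurate to within $1/100$ in total variation at polynomial overhead. Evaluate the output $f$ at all $x_u$, and accept the formula if

$$\operatorname{val}(f)>\operatorname{val}_0-2\tau-2\gamma\nu.$$

By (12), an unsatisfiable formula is never accepted. For a satisfiable formula, Markov's inequality gives $\operatorname{exc}(f)<4\varepsilon=2c_0\gamma\nu$ with probability at least $3/4-1/100$. On this event (12) forces acceptance.

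The total time is $q^{O(1)}\exp\big(O(\nu^{(1+5\mu)(1-\delta)})\big)=2^{o(q)}$, which contradicts rETH. □

## 5. Convergence rates under source conditions

To apply Theorem 6 on $\mathcal P_{\phi,R}$, we use the following special case of a bound for Tikhonov regularization.

**Proposition 11** ([21], Theorem 4). *Let the kernel and the labels be bounded, and let the regression function $\eta$ belong to the kernel's Hilbert space. Let $\mathsf T$ be the uncentered covariance operator, and put $\mathcal N(\lambda)=\operatorname{tr}\mathsf T(\mathsf T+\lambda)^{-1}$. If $\delta\in(0,1)$, $1/m\le\lambda\le\|\mathsf T\|$ and $m\lambda\ge C\mathcal N(\lambda)\log^2(6/\delta)$, then with probability at least $1-\delta$ the regularized least squares estimate satisfies*

$$\|\tilde\eta-\eta\|^2_{L_2(\rho_X)}\le C\log^2(6/\delta)\big(\lambda+\mathcal N(\lambda)/m\big).$$

*The constants depend only on bounds for the kernel, the labels and the norm of $\eta$.*

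**Theorem 12.** *For every index function $\phi$ and every $R>0$, the following hold on $\mathcal P_{\phi,R}$ as $\varepsilon\to0$.*

1. *One algorithm reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log^8(1/\varepsilon))$ examples in time $\exp\big(O(\varepsilon^{-1}\log^3(1/\varepsilon))\big)$.*
2. *Every algorithm that reaches accuracy $\varepsilon$ needs $\Omega(\varepsilon^{-2})$ examples.*
3. *Under rETH, time $\exp(O(\varepsilon^{-1+\delta}))$ is insufficient for every $\delta\in(0,1)$.*

*Proof.* Use the kernel $1+K$. By (2), the functions $\eta_H$ have uniformly bounded norms in its Hilbert space. The diagonal entries of $\mathsf T$ are at most $4^{-i}$, $i\ge0$, and the first equals 1. By concavity of $t/(t+\lambda)$,

$$\mathcal N(\lambda)\le\sum_{i\ge0}\min(1,4^{-i}/\lambda)=O(\log(2/\lambda)),\qquad 0<\lambda\le1.$$

For large $m$, Proposition 11 with $\delta=m^{-2}$ and $\lambda\asymp(\log m)^4/m$ gives (3) with

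$$e_m=O\big((\log m)^3/\sqrt m\big).\tag{13}$$

Since $\lambda\ge1/m$, the estimates can be computed to within $1/m$ in polynomial time, using $O(\log m)$ digits of $O(\log m)$ coordinates of each input. Part 1 now follows from Theorem 6 with $N\asymp\varepsilon^{-1}\log^2(1/\varepsilon)$ and $m\asymp\varepsilon^{-2}\log^8(1/\varepsilon)$.

For part 2, let $\rho_X$ be uniform on $x_\pm=(\pm\frac12,0,\dots)$, and let $y\in\{0,M\}$. Consider the two models $\rho(M|x_\pm)=\frac12\pm\theta$ and $\rho(M|x_\pm)=\frac12\mp\theta$. The operator $L$ has eigenvalue $1/4$ on the first coordinate, so both belong to $\mathcal P_{\phi,R}$ for small $\theta$.

By (1), the two excess risks of any $f$ sum to $\theta$. The Kullback–Leibler divergence between the laws of $m$ examples is $O(m\theta^2)$. For $\theta$ a small multiple of $m^{-1/2}$, their total variation distance is at most $1/2$. One of the two expected excess risks is then at least $\theta/4$.

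Part 3 is Theorem 10. □

**Corollary 13.** *For every index function $\phi$ and every $R>0$, there is an algorithm, polynomial-time in the sample size $m$, with*

$$\sup_{\rho\in\mathcal P_{\phi,R}}\mathbb E\operatorname{exc}(f_{\mathbf z})=O\Big(\frac{(\log\log m)^3}{\log m}\Big).$$

*Under rETH, no polynomial-time algorithm makes this supremum $O((\log m)^{-1-\delta})$ for any $\delta>0$.*

*Proof.* Use (6) and (13), with $N$ the largest power of two satisfying $N\log_2N\le\log_2m$. Then $N^{2N}\le m^2$, and the middle term of (6) gives the stated rate. Splitting the sample and rounding its size to a power of two affect only constants.

A polynomial-time algorithm with the rate $O((\log m)^{-1-\delta})$ would reach accuracy $\varepsilon$ in time $\exp(O(\varepsilon^{-1/(1+\delta)}))$. This contradicts Theorem 10. □

**Remark 2.** In [1], a stronger source condition gives a better rate. In Corollary 13 it affects only the constant. The cost comes from requiring a single ranking of all inputs. If cyclic comparisons are allowed, the proof of Lemma 2 with $N=m$ shows that the rule $\operatorname{sign}\omega(\hat p(x),\hat p(x'))$ has expected excess error $O((e_m+1/m)\log m)$ among all comparison rules, and it needs no enumeration.

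**Remark 3.** The lower bound is a worst-case statement, and its dimension and number of ratings grow as $\delta\to0$. It does not determine the best polynomial-time rate for a prescribed small rating scale, such as five stars, or for a prescribed finite input dimension. Theorem 6 still gives an upper bound in these cases.

## References

[1] G. Kriukova, S. Pereverzyev, P. Tkachenko, On the convergence rate and some applications of regularized ranking algorithms, RICAM Report 2014-21.

[2] C. Cortes, M. Mohri, A. Rastogi, Magnitude-preserving ranking algorithms, in: Proc. ICML, 2007, pp. 169–176.

[3] H. Chen, The convergence rate of a regularized ranking algorithm, J. Approx. Theory 164 (2012) 1513–1519.

[4] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[5] S. Clémençon, G. Lugosi, N. Vayatis, Ranking and empirical minimization of U-statistics, Ann. Statist. 36 (2008) 844–874.

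[6] S. Clémençon, S. Robbiano, N. Vayatis, Ranking data with ordinal labels: optimality and pairwise aggregation, Mach. Learn. 91 (2013) 67–104.

[7] K. Uematsu, Y. Lee, Statistical optimality in multipartite ranking and ordinal regression, IEEE Trans. Pattern Anal. Mach. Intell. 37 (2015) 1080–1094.

[8] M. Lukasik et al., Bipartite ranking from multiple labels: on loss versus label aggregation, arXiv:2504.11284 (2025).

[9] W. W. Cohen, R. E. Schapire, Y. Singer, Learning to order things, J. Artificial Intelligence Res. 10 (1999) 243–270.

[10] J. C. Duchi, L. Mackey, M. I. Jordan, The asymptotics of ranking algorithms, Ann. Statist. 41 (2013) 2292–2323.

[11] P. Eades, N. C. Wormald, Edge crossings in drawings of bipartite graphs, Algorithmica 11 (1994) 379–403.

[12] X. Muñoz, W. Unger, I. Vrt'o, One sided crossing minimization is NP-hard for sparse graphs, in: Graph Drawing 2001, LNCS 2265, pp. 115–123.

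[13] S. Arora, A. Frieze, H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, Math. Program. 92 (2002) 1–36.

[14] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999) 175–220.

[15] S. Barman, Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem, in: Proc. STOC, 2015.

[16] S. Agrawal, N. R. Devanur, Bandits with concave rewards and convex knapsacks, in: Proc. ACM EC, 2014.

[17] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[18] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (3) (2007), Article 12.

[19] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.

[20] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, Bull. Soc. Math. France 111 (1983) 429–448.

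[21] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.
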